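# When Byzantine Workers Can Undo Variance Reduction: A Sharp Threshold for Federated SAGA and SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies federated finite-sum optimization in which workers send variance-reduced gradients and a master node takes their geometric median, as in Byrd-SAGA. Such methods rely on small variance to leave Byzantine attackers no room to hide. However, this variance depends on how far the iterate has recently moved, which the attackers can influence. We show that a single loop gain, determined by the step size, batch size, sample size, condition number and fraction of attackers, decides whether they can exploit this feedback. Below a constant gain, SAGA and loopless SVRG converge linearly, with an error free of sampling noise. Above another constant, an attack fixed in advance restores the error of stochastic gradient descent and causes divergence on least squares, even when all honest workers hold the same data. With $J$ samples per worker, batch size $b$, condition number $\kappa$ and a fixed fraction of attackers, the optimally tuned gradient complexity is therefore $J+b\kappa+J\kappa/b$, up to a logarithmic factor. In particular, single-sample Byrd-SAGA is no faster in the worst case than full gradient descent. We also show that the order $J+\sqrt J\kappa$ cannot be improved for Byz-VR-MARINA 2.0 with the geometric median. If sample losses may be nonconvex, SAGA needs a step size of order $1/J$ under every robust aggregation rule, even when nobody attacks.

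## I. Introduction

In federated learning, a master node trains a model using messages from workers that keep their data locally. Some workers may be Byzantine and send arbitrary vectors. A robust aggregation rule, such as the geometric median, limits their influence to an amount proportional to the spread of the honest messages. For stochastic gradient descent (SGD), this spread contains the sampling noise, which then appears in the asymptotic learning error.

Wu, Ling, Chen and Giannakis [1] proposed to remove this noise by variance reduction. Their method, Byrd-SAGA, takes the geometric median of SAGA estimators [2]. Suppose that each worker has $J$ samples with $L$-Lipschitz gradients, and that the objective has condition number $\kappa$. They prove that sampling noise disappears from the error for step sizes of order $1/(J^2\kappa L)$. This amounts to about $J^2\kappa^2$ gradients per worker, whereas attack-free SAGA needs about $J+\kappa$.

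The approach has been extended to compressed messages [3] and to strongly heterogeneous data [4]. Fedin and Gorbunov [5] replaced SAGA by loopless SVRG and obtained the complexity $J+\kappa^2+\sqrt J\kappa$, using batches of size at least of order $\kappa$. For smaller batches, their bound retains the error of SGD, which they believed to be unavoidable. Recursive estimators were introduced to this setting in [6]. Their refinements, Byz-VR-MARINA 2.0 and Byz-DASHA-PAGE [7], lead to the order $J+\sqrt J\kappa$. All of these results are sufficient conditions.

On the negative side, the attacks in [8], [9] hide inside noise that is already present. Lower bounds for stochastic methods, such as [10]–[12], likewise start from an oracle with a given noise level. These arguments do not decide what happens to a variance-reduced method, whose noise vanishes whenever its iterate comes to rest.

This leads to the question of the present paper: *can the attackers create the noise in which they hide, by keeping the iterate in motion?* We show that they can, and we determine when, up to constant factors. The convergence half of the answer enlarges the step size of [1] by a factor of order $J\kappa$, and removes the batch size restriction of [5]. The attack half shows that the new range is the best possible. To our knowledge, it gives the first matching lower bounds for the methods of [1], [5] and [7] with geometric median aggregation.

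Two ingredients come from earlier work. The set of points to which a minority can move a geometric median is described by a first-order condition that was exploited in [13], [14]. That medians can mislead SGD without attackers, by ignoring rare samples, was observed in [10]. What is new here is the feedback through the stored gradients, and its threshold.

## II. Problem Statement

We first describe the algorithms and the aggregation rules, and then explain where the feedback arises.

### A. Federated finite-sum optimization with corrected gradients

There are $W$ workers, of which $B<W/2$ are Byzantine and $H=W-B$ are honest. Let
$$\alpha:=\frac BW,\qquad \beta:=\frac BH,\qquad C_\alpha:=\frac{2-2\alpha}{1-2\alpha}=\frac{2}{1-\beta}.$$
We write $\operatorname{avg}_w$ for the average over honest workers, and $\operatorname{avg}_j$ for the average over $j\in\{1,\dots,J\}$. The goal is to find the minimizer $x^*$ of
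$$f(x):=\operatorname{avg}_w f_w(x),\qquad f_w(x):=\operatorname{avg}_j f_{w,j}(x).\tag{1}$$
The function $f$ is $\mu$-strongly convex, the gradients $f'_{w,j}$ are $L$-Lipschitz, and $\kappa:=L/\mu$.

Honest worker $w$ keeps reference points $\phi^k_{w,j}$, all initially equal to $x^0$. At slot $k\ge0$, it draws a uniformly random set $I_w^k$ of $b$ distinct indices and sends
$$m_w^k=\frac1b\sum_{i\in I_w^k}\big(f'_{w,i}(x^k)-f'_{w,i}(\phi^k_{w,i})\big)+\bar g_w^k,\qquad \bar g_w^k:=\operatorname{avg}_j f'_{w,j}(\phi^k_{w,j}).\tag{2}$$
Let $q:=b/J$. As in [15], we treat two refresh rules together.

- **SAGA** sets $\phi^{k+1}_{w,j}=x^k$ for $j\in I_w^k$.
- **Loopless SVRG** sets $\phi^{k+1}_{w,j}=x^k$ for all $j$ at once, with probability $q$.

All other reference points are kept. Under either rule, a given point is refreshed with probability $q$ per slot. All draws are independent. The attackers may know everything except future draws.

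The master node aggregates the $W$ messages into a vector $z^k$ and updates
$$x^{k+1}=x^k-\gamma z^k.\tag{3}$$
Byrd-SAGA is SAGA with $b=1$ and the geometric median, that is, with $z^k$ minimizing the sum of distances to all $W$ messages. We take this minimization to be exact.

### B. Robust aggregation rules

A rule is called *$\rho$-robust against $B$ inputs*, where $\rho\ge1$, if its output $z$ always satisfies
$$\|z-c\|^2\le\frac{\rho}{W-B}\sum_{w\in\mathcal S}\|m_w-c\|^2\tag{4}$$
for every vector $c$ and every set $\mathcal S$ of $W-B$ workers.

The criterion of [16] asks for this only when $c$ is the mean over $\mathcal S$. By the Cauchy–Schwarz inequality, it implies (4) with the coefficient increased by one. Hence (4) covers the coordinate-wise median, the trimmed mean, Krum, and their combinations with nearest neighbor mixing [16]. For the geometric median we always take $\rho=C_\alpha$, as Lemma 1 below permits.

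### C. Impact of the attackers on stochastic gradient noise

The following calculation serves only as intuition. Suppose that, during $1/q$ slots, the iterate travels a distance $D$ in a direction of curvature $\lambda$. For convex samples, the message (2) can then have variance of order $\lambda LD^2/b$. This lets the attackers shift the aggregate by about $D\sqrt{\rho\lambda L/b}$. To repeat the same motion during the next $1/q$ slots, they need a shift of about $(\lambda+q/\gamma)D$.

Maximizing the squared ratio of these two shifts over $\lambda\in[\mu,L]$ gives, within a factor of four, the *loop gain*
$$\Lambda:=\frac{\rho}{b}\min\{\kappa,\ \Gamma,\ \Gamma^2\},\qquad \Gamma:=\frac{\gamma L}{q}=\frac{\gamma LJ}{b}.\tag{5}$$
We will prove that this number decides whether variance reduction works.

## III. Attack Development

In this section, we construct a regression problem and a trajectory along which the attackers will lead the geometric median.

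### A. A regression problem with identical data

Let $M$ be a large constant, fixed in Appendix D, and define
$$\omega:=\max\Big\{\mu,\frac q\gamma\Big\},\qquad \Pi:=\frac{Mb\,\omega^2}{C_\alpha},\qquad \lambda:=\min\{\omega,\sqrt\Pi\},\qquad \ell:=\frac\Pi\lambda.\tag{6}$$
Note that $\lambda\le\ell$. Write $\lambda_1:=\lambda+\mu$.

Let $\mathcal V\subset\mathbb R^J$ be the space of vectors whose entries sum to zero, and let $v_j:=e_j-\mathbf 1/J\in\mathcal V$. The model is $x=(u,y,v)\in\mathbb R\times\mathbb R\times\mathcal V$. Given a noise level $\sigma\in(0,\infty]$, every honest worker holds the same losses
$$f_j(x)=\frac\mu2\|x\|^2+h\big(\sqrt\lambda\,u+\sqrt\ell\,\langle v_j,v\rangle\big).\tag{7}$$
Here $h$ is the Huber function: $h(0)=0$, and $h'(t)$ is $t$ clipped to $[-\sigma/\sqrt{2\ell},\sigma/\sqrt{2\ell}]$. For $\sigma=\infty$, this is regularized least squares. In both cases, $x^*=0$.

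With $R:=\sigma/\sqrt{2\Pi}$, we have
$$f_j'(u,y,0)=\big(\lambda_1u,\ \mu y,\ \sqrt\Pi\,u\,v_j\big)\qquad\text{for }|u|\le R.\tag{8}$$
Thus motion in $u$ scatters the honest messages in $\mathcal V$. The attackers use this scatter both to keep $u$ moving and to push the weakly curved coordinate $y$ away from zero.

### B. The prescribed trajectory

Let $x^0=(-r,0,0)$ with $r>0$, and put
$$A:=\frac{\gamma\lambda_1r}{q},\qquad \psi(t):=A\big((1+q)^t-1\big),\qquad n:=\lceil1/q\rceil.$$
We require only that $\max\{r,8A\}\le R$, so $x^0$ may be arbitrarily close to $x^*$.

Let $T$ be the largest integer with $\psi(T)\le R$, and let $T=\infty$ if $\sigma=\infty$. Define a clock by $t_k=k$ for $k\le T$. After slot $T$, the clock runs in unit steps down to $T-n$, back up to $T$, and so on periodically. Set
$$s_k:=\psi(t_k),\qquad S_k:=\max_{i\le k}s_i,\qquad y_0:=0,\qquad y_{k+1}:=(1-\gamma\mu)y_k+\gamma\omega S_k.\tag{9}$$

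> **Algorithm 1: Variance-restoring attack**
>
> Before training, compute $\hat x^k:=(s_k-r,\ y_k,\ 0)$ from (9).
>
> At slot $k$, every Byzantine worker sends $\hat z^k:=(\hat x^k-\hat x^{k+1})/\gamma$.

**Remark 1.** The attack does not observe the honest messages or the sampled indices. For a given $\alpha$, neither the problem nor the trajectory depends on $W$.

## IV. Theoretical Analysis

We first bound the influence of the attackers in a single slot from both sides. We then establish the threshold and derive its consequences. The proofs are given in the appendices.

### A. How far the geometric median can be moved

**Lemma 1 (Concentration).** *In Euclidean space, the geometric median is $C_\alpha$-robust against $B$ inputs.*

This is a mean-square form of Minsker's angle argument [17]. The bound in [1], which holds in any normed space, has $C_\alpha^2$ in place of $C_\alpha$. The next lemma is a converse: noise of size $N$ that is spread over many directions permits a shift of order $\beta\sqrt{C_\alpha}\,N$.

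**Lemma 2 (Steering).** *Let $B\ge1$ and $N>0$, and let $z$ be a fixed vector. Suppose that the honest messages are independent, and write $m_w-z=(l_w,\xi_w)\in\mathbb R^2\times\mathcal V$. Assume that, for every honest $w$:*

1. *$\Pr(\|\xi_w\|<N)\le\beta/8$;*
2. *$E\langle\xi_w,\nu\rangle^2\le\beta^3N^2/64$ for every unit vector $\nu\in\mathcal V$;*
3. *$\|l_w\|^2\le\beta^2C_\alpha N^2/16$ always.*

*If all attackers send $z$, then $z$ is the unique geometric median with probability at least $1-\pi_W$, where*
$$\pi_W:=2\exp\Big(-\frac{\beta^2H}{32C_\alpha^2}\Big).\tag{10}$$

### B. Convergence below the threshold

**Assumption 1 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex, and every $f_{w,j}$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded outer variation).** For all $x$, $\operatorname{avg}_w\|f_w'(x)-f'(x)\|^2\le\delta^2$.

**Assumption 3 (Convex samples).** Every $f_{w,j}$ is convex.

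**Assumption 4 (Bounded inner variation).** For all $x$ and all honest $w$, $\operatorname{avg}_j\|f_{w,j}'(x)-f_w'(x)\|^2\le\sigma^2$.

Assumptions 1 and 2 are those used in the convergence proof of Byrd-SAGA in [1]. Assumption 4 is needed only for the comparison with SGD. Write $F_k:=f(x^k)-f(x^*)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider SAGA or loopless SVRG with any rule that is $\rho$-robust against $B$ inputs. If $\gamma\le1/(2L)$ and $\Lambda\le1/32$, then under every attack*
$$EF_k\le\Big(1-\frac{\min\{\gamma\mu,q\}}4\Big)^k\Big(1+\frac b{64}\Big)F_0+\frac{2\rho\delta^2}{\mu}.\tag{11}$$
*In particular, $\limsup_kE\|x^k-x^*\|^2\le4\rho\delta^2/\mu^2$. Assumption 3 is not needed when $\Gamma\le1$.*

For Byrd-SAGA, Theorem 1 allows $\gamma\le1/(\sqrt{32C_\alpha}\,JL)$, compared with $\gamma\le1/(4\sqrt5\,C_\alpha J^2\kappa L)$ in [1]. With convex samples, it allows
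$$\gamma\le\min\Big\{\frac1{2L},\ \frac{b^2}{32C_\alpha JL}\Big\},\tag{12}$$
so the admissible step size grows quadratically with the batch size.

### C. Failure above the threshold and comparison with SGD

In the rest of this section, $\alpha_0\in(0,1/2)$ is fixed, and $C\ge1$ denotes a sufficiently large constant that depends only on $\alpha_0$.

**Theorem 2.** *Consider SAGA or loopless SVRG with the geometric median. Let $\alpha_0\le\alpha<1/2$, $\kappa\ge2$, $b\le J/C$ and $\gamma\le1/L$, and suppose that $\Lambda\ge C$. Then problem (7) satisfies Assumptions 1–4 with $\delta=0$. Under Algorithm 1, for every $K$,*
$$\Pr\big(x^k=\hat x^k\text{ for all }k\le K\big)\ge1-K\pi_W.\tag{13}$$
*Moreover, the following statements hold.*

*(a) If $\sigma<\infty$, then for all $k\ge T+1/(\gamma\mu)$,*
$$\|\hat x^k-x^*\|^2\ge\frac{C_\alpha\sigma^2}{C\,b\mu^2}.\tag{14}$$

*(b) If $\sigma=\infty$, then $\|\hat x^k-x^*\|\ge\psi(k)-r$, which grows exponentially. For SAGA, the probability in (13) is at least $(1-\pi_W)^K$ whenever $\pi_W\le1$, and $E\|x^k-x^*\|^2\to\infty$ on every fixed network with $\pi_W\le q$.*

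The horizon in (13) is exponential in $W$. The condition $\pi_W\le q$ asks only for a number of workers of order $C_\alpha^2\log J$.

For comparison, mini-batch SGD with the geometric median and $\gamma\le1/(2L)$ satisfies
$$\limsup_k E\|x^k-x^*\|^2\le\frac{C_\alpha}{\mu^2}\Big(\delta^2+\frac{\sigma^2}b\Big).\tag{15}$$
Loopless SVRG satisfies the same bound with $4\sigma^2$ in place of $\sigma^2$; see Appendix C. Thus, for $\delta=0$, the error tends to zero below the threshold, while above it the attackers recover the error bound of SGD up to a constant. The term $\sigma^2/b$ discussed in [5] is indeed unavoidable when $\Lambda\ge C$. However, a smaller step size removes it for every batch size.

### D. Gradient complexity

The same feedback limits recursive estimators. Without compression, Byz-VR-MARINA 2.0 and Byz-DASHA-PAGE [7] both aggregate the following vectors. Initially, $m_w^0=f_w'(x^0)$. At slot $k\ge1$, a coin common to all workers sets $m_w^k=f_w'(x^k)$ with probability $q$, and otherwise
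$$m_w^k=m_w^{k-1}+\frac1b\sum_{i\in I_w^k}\big(f'_{w,i}(x^k)-f'_{w,i}(x^{k-1})\big).\tag{16}$$
For this estimator, $q>0$ is a free parameter.

**Theorem 3.** *Consider (16) with the geometric median. Let $\alpha_0\le\alpha<1/2$, $\kappa\ge2$, $J\ge C$, $b\le J/2$ and $q\le1/2$, and suppose that $C_\alpha\gamma^2L^2\ge Cbq$. Then there are a least squares problem satisfying Assumptions 1–3 with $\delta=0$, and an attack, such that for all $k\ge1$*
$$E\|x^k-x^*\|^2+E\|x^{k+1}-x^*\|^2\ge c_0(1-k\pi_W)(1+q)^k.$$
*For a given $\alpha$, the problem, the starting point and $c_0>0$ do not depend on $k$ or $W$.*

Fix a rational $\alpha\in(0,1/2)$. We say that a method *achieves accuracy $\varepsilon$ in $K$ slots* if $EF_k\le\varepsilon F_0$ for all $k\ge K$. This must hold for every problem satisfying Assumptions 1–3 with $\delta=0$, every starting point, every network with $B/W=\alpha$, and every attack. The *cost* is the expected number of sample gradients that an honest worker evaluates during initialization and these $K$ slots.

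**Corollary 1.** *Use the geometric median, and let $\kappa\ge2$ and $\varepsilon\le1/4$. For SAGA and loopless SVRG, the smallest cost over $\gamma\le1/(2L)$ is*
$$\Omega\Big(J+b\kappa+\frac{J\kappa}b\Big)\qquad\text{and}\qquad O\Big(\Big(J+b\kappa+\frac{J\kappa}b\Big)\log\frac b\varepsilon\Big).$$
*For the estimator (16), the cost is $\Omega(J+\sqrt J\kappa)$ for every $b$, $q$ and $\gamma\le1/(2L)$. The constants depend only on $\alpha$.*

At constant accuracy, Byrd-SAGA therefore costs $\Theta(J\kappa)$, the same as full gradient descent. Batches of size $\sqrt J$ reduce this to $J+\sqrt J\kappa$ up to the logarithm. This removes the term $\kappa^2$ from [5] and matches [7]. None of the three estimators can be tuned to reach the attack-free order $J+\kappa$ in general.

### E. Arbitrary robust rules without attackers

The analysis in [1] does not need convex samples. In that generality, the restriction on the step size requires neither an attack nor the geometric median.

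**Theorem 4.** *Let the aggregation rule be $\rho$-robust against $B\ge\alpha_0W$ inputs, and let all $W$ workers follow SAGA honestly with $b=1$. Suppose that $J\ge8/\alpha_0$, $\kappa\ge16/\alpha_0$, $W\ge2\alpha_0^{-2}\log J$, and*
$$\gamma\ge\frac{5120\sqrt\rho}{\alpha_0^3\,JL}.\tag{17}$$
*Then there are one-dimensional quadratic losses, common to all workers and satisfying Assumption 1, for which $E|x^k-x^*|^2\to\infty$.*

By Lemma 1, the geometric median is $4$-robust against $\lfloor W/3\rfloor$ inputs, whatever the true number of attackers. Theorems 1 and 4 thus show that, under Assumptions 1 and 2, the largest safe step size of Byrd-SAGA has order $1/(JL)$ for every fixed $\alpha\in[0,1/2)$.

## V. Conclusions

The variance of a corrected stochastic gradient depends on the motion of the iterate, and hence on the attackers. We showed that the loop gain (5) separates two regimes. In one, variance reduction removes sampling noise from the learning error. In the other, the attackers bring that noise back. This determines the worst-case cost of SAGA and loopless SVRG with the geometric median at every batch size, up to a logarithmic factor.

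The results have several limits. The constants in the lower bounds are large and have not been optimized. For convex samples, the threshold is sharp uniformly as $\alpha\to1/2$, but its dependence on $\alpha$ as $\alpha\to0$ remains open, as does its sharpness for other aggregation rules. The error (14) is sustained for a time exponential in $W$; we have not shown that it persists forever on a fixed network. Finally, the lower bounds concern the stated algorithms, and do not cover master nodes that screen workers by their past messages.

## Appendix A: Proof of Lemma 1

By translation, take $c=0$. We may assume that $z\ne0$, and we let $e:=z/\|z\|$. Optimality of $z$ gives vectors $U_w$ with $\|U_w\|\le1$ and $\sum_{w=1}^WU_w=0$, where $U_w=(z-m_w)/\|z-m_w\|$ whenever $m_w\ne z$. Hence $\sum_{w\in\mathcal S}\langle U_w,e\rangle\le B$.

We claim that
$$\langle U_w,e\rangle\ge1-2\|m_w\|^2/\|z\|^2.$$
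This is trivial if $\|m_w\|\ge\|z\|$. Otherwise, the angle between $z-m_w$ and $z$ is acute and has sine at most $\|m_w\|/\|z\|$. Its cosine is therefore at least $1-\|m_w\|^2/\|z\|^2$.

Summing over $\mathcal S$ gives $(H-B)\|z\|^2\le2\sum_{w\in\mathcal S}\|m_w\|^2$. Since $C_\alpha=2H/(H-B)$, this is (4). ∎

## Appendix B: Proof of Lemma 2

For honest $w$, let $U_w:=(m_w-z)/\|m_w-z\|$, with $U_w=0$ if $m_w=z$. For any point $z'$,
$$\|m_w-z'\|\ge\|m_w-z\|-\langle U_w,z'-z\rangle.$$
Moving from $z$ to $z'$ thus increases the sum of all $W$ distances by at least $(B-\|\sum_wU_w\|)\|z'-z\|$. It suffices to show that $\|\sum_wU_w\|<B=\beta H$.

Fix a unit vector $e$. Let $\nu\in\mathcal V$ be a unit vector such that the $\mathcal V$-component of $e$ is a multiple of $\nu$. Then
$$\langle m_w-z,e\rangle^2\le\|l_w\|^2+\langle\xi_w,\nu\rangle^2.$$
By conditions 1 and 2 and Markov's inequality, with probability at least $1-\beta/4$ we have both $\|\xi_w\|\ge N$ and $\langle\xi_w,\nu\rangle^2\le\beta^2N^2/8$.

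Put $\theta:=8/(C_\alpha\beta^2)$, so that $1+\theta=(2-\beta)^2/\beta^2\le4/\beta^2$. On the above event, condition 3 gives
$$(1+\theta)\big(\|l_w\|^2+\langle\xi_w,\nu\rangle^2\big)\le\|l_w\|^2+\frac{N^2}2+\frac{N^2}2\le\|m_w-z\|^2.$$
Hence $\langle U_w,e\rangle\le\beta/(2-\beta)$ on that event. Since $\langle U_w,e\rangle\le1$ always,
$$1-E\langle U_w,e\rangle\ge\Big(1-\frac\beta4\Big)\frac{1-\beta}{1-\beta/2}\ge(1-\beta)\Big(1+\frac\beta4\Big).$$
As $e$ is arbitrary, $\|EU_w\|\le\beta-t$, where $t:=\beta(1-\beta)/4=\beta/(2C_\alpha)$.

Pinelis' inequality [18, Theorem 3.5] states that a sum of $H$ independent centered vectors in a Hilbert space, each of norm at most $a$, has norm at least $s$ with probability at most $2\exp(-s^2/(2Ha^2))$. Applying it to $U_w-EU_w$ with $a=2$ and $s=Ht$ gives (10). ∎

## Appendix C: Proof of Theorem 1

Let $E_k$ denote expectation conditional on everything before the draws of slot $k$. Define
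$$V_k:=\operatorname{avg}_wE_k\|m_w^k-f_w'(x^k)\|^2.$$
The messages are unbiased, and sampling without replacement has no more variance than sampling with replacement. Thus
$$V_k\le\frac1b\operatorname{avg}_{w,j}\|f'_{w,j}(x^k)-f'_{w,j}(\phi^k_{w,j})\|^2.\tag{18}$$
By (4) and Assumption 2, $E_k\|z^k-f'(x^k)\|^2\le\rho(V_k+\delta^2)$. Smoothness gives
$$F_{k+1}\le F_k-\frac\gamma2\|f'(x^k)\|^2-\frac\gamma2(1-\gamma L)\|z^k\|^2+\frac\gamma2\|z^k-f'(x^k)\|^2,$$
and therefore
$$E_kF_{k+1}\le F_k-\frac\gamma2\|f'(x^k)\|^2-\frac\gamma4E_k\|z^k\|^2+\frac{\gamma\rho}2(V_k+\delta^2).\tag{19}$$

We use $2\mu F_k\le\|f'(x^k)\|^2\le2LF_k$ throughout. Under Assumption 4, $V_k\le\sigma^2/b$ for mini-batch SGD, and $V_k\le4\sigma^2/b$ for loopless SVRG. Inserting these bounds in (19) proves (15) and its counterpart for loopless SVRG.

Let $D_{w,j}(x,x'):=f_{w,j}(x)-f_{w,j}(x')-\langle f'_{w,j}(x'),x-x'\rangle$. For convex samples, [19, Theorem 2.1.5] gives
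$$\|f'_{w,j}(x)-f'_{w,j}(x')\|^2\le2LD_{w,j}(x,x').\tag{20}$$
We distinguish three cases, according to which term attains the minimum in (5). Note that $\Gamma\le\kappa$ is equivalent to $\gamma\mu\le q$.

**Case 1: $\Gamma\le1$, so that $\Lambda=\rho\Gamma^2/b$.** As in [1], consider $Z_k:=\operatorname{avg}_{w,j}\|x^k-\phi^k_{w,j}\|^2$. Young's inequality with parameter $q/2$ gives
$$E_kZ_{k+1}\le\Big(1+\frac q2\Big)(1-q)Z_k+\Big(1+\frac2q\Big)\gamma^2E_k\|z^k\|^2\le\Big(1-\frac q2\Big)Z_k+\frac{3\gamma^2}qE_k\|z^k\|^2.$$
By (18),
$$\frac{\gamma\rho}2V_k\le\frac{q^2\Lambda}{2\gamma}Z_k\le\frac{q^2}{48\gamma}Z_k.$$
Combining these inequalities with (19), the function $\Psi_k:=F_k+\frac q{12\gamma}Z_k$ satisfies
$$E_k\Psi_{k+1}\le\Big(1-\frac{\gamma\mu}4\Big)\Psi_k+\frac{\gamma\rho\delta^2}2.$$
Since $\Psi_0=F_0$, this proves (11). Convexity of the samples was not used.

**Case 2: $1<\Gamma\le\kappa$, so that $\Lambda=\rho\Gamma/b$.** Define
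$$Q_k:=\operatorname{avg}_{w,j}D_{w,j}(x^k,\phi^k_{w,j}),\qquad G_k:=\operatorname{avg}_w\|\bar g_w^k\|^2.$$
The definition of $D_{w,j}$ gives the identity
$$Q_{k+1}=\operatorname{avg}_{w,j}D_{w,j}(x^k,\phi^{k+1}_{w,j})+F_{k+1}-F_k+\gamma\operatorname{avg}_w\langle\bar g_w^{k+1},z^k\rangle.$$
The first term has conditional expectation $(1-q)Q_k$. Consequently,
$$E_kQ_{k+1}\le(1-q)Q_k+E_kF_{k+1}-F_k+\frac\gamma2E_kG_{k+1}+\frac\gamma2E_k\|z^k\|^2.\tag{21}$$

For SAGA, $\bar g_w^{k+1}=(1-q)\bar g_w^k+qm_w^k$. For loopless SVRG, $\bar g_w^{k+1}$ equals $f_w'(x^k)$ with probability $q$, and $\bar g_w^k$ otherwise. In both cases,
$$E_kG_{k+1}\le(1-q)G_k+q\big(\|f'(x^k)\|^2+\delta^2+V_k\big).\tag{22}$$

Let $\Psi_k:=F_k+\frac14Q_k+\frac\gamma{4q}G_k$. By (21),
$$E_k\Psi_{k+1}-\Psi_k\le\frac54(E_kF_{k+1}-F_k)-\frac q4Q_k+\frac\gamma8E_k\|z^k\|^2+\Big(\frac\gamma8+\frac\gamma{4q}\Big)E_kG_{k+1}-\frac\gamma{4q}G_k.$$
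Substitute (19) and (22), and use $q\le1\le\rho$. The coefficient of $E_k\|z^k\|^2$ is negative, so
$$E_k\Psi_{k+1}-\Psi_k\le-\frac\gamma4\|f'(x^k)\|^2-\frac q4Q_k-\frac\gamma8G_k+\gamma\rho(V_k+\delta^2).$$
By (18) and (20), $\gamma\rho V_k\le2q\Lambda Q_k\le qQ_k/16$. Since $\gamma\mu\le q$, we arrive at
$$E_k\Psi_{k+1}\le\Big(1-\frac{\gamma\mu}2\Big)\Psi_k+\gamma\rho\delta^2.$$

With $\Delta:=2\rho\delta^2/\mu$, this yields $E\Psi_k\le(1-\gamma\mu/2)^k(\Psi_0-\Delta)+\Delta$. Finally, $Q_0=0$ and $G_0\le2LF_0+\delta^2$, so
$$\Psi_0\le\Big(1+\frac\Gamma2\Big)F_0+\frac{\delta^2}{4\mu}.$$
Since $\Gamma\le b/32$ and $\delta^2/(4\mu)\le\Delta$, inequality (11) follows.

**Case 3: $\Gamma>\kappa$, so that $\Lambda=\rho\kappa/b$.** Let $Y_k:=\operatorname{avg}_{w,j}D_{w,j}(\phi^k_{w,j},x^*)$. Then $Y_0=F_0$ and
$$E_kY_{k+1}=(1-q)Y_k+qF_k.$$
Adding and subtracting $f'_{w,j}(x^*)$ in (18), and using (20), gives $V_k\le4L(F_k+Y_k)/b$. Thus (19) implies
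$$E_kF_{k+1}\le\Big(1-\frac{15\gamma\mu}{16}\Big)F_k+\frac{\gamma\mu}{16}Y_k+\frac{\gamma\rho\delta^2}2.$$
Since $q<\gamma\mu$, these two recursions preserve the pair of bounds
$$EF_k\le\Big(1-\frac q4\Big)^kF_0+\frac{\rho\delta^2}\mu,\qquad EY_k\le2\Big(1-\frac q4\Big)^kF_0+\frac{\rho\delta^2}\mu.$$
Both hold at $k=0$, which proves (11). ∎

## Appendix D: Proof of Theorem 2

Set
$$\zeta:=\frac{\alpha_0}{144},\qquad M:=\frac{2\cdot10^5}{\alpha_0^2\zeta^2},\qquad C\ge\max\Big\{32M,\ \frac{10240}{\alpha_0^3\zeta^2}\Big\}.$$
We will use $\beta\ge\alpha_0$ and $1/J\le q\le1/C$.

**Step 1: The assumptions hold.** Since $L/\omega=\min\{\kappa,\Gamma\}$ and $\kappa\ge1$,
$$\min\{\kappa,\Gamma,\Gamma^2\}=\min\{L/\omega,\ L^2/\omega^2\}.$$
Hence $\Lambda\ge16M$ implies $\Pi\le\min\{\omega L,L^2\}/16$. It follows that $\ell=\max\{\Pi/\omega,\sqrt\Pi\}\le L/4$.

Each $f_j$ is $\mu$-strongly convex, and its gradient has Lipschitz constant at most $\mu+\lambda+\ell\le L$. The gradient of its Huber term has squared norm at most $(\lambda+\ell)\sigma^2/(2\ell)\le\sigma^2$, which gives Assumption 4. The data are identical, so $\delta=0$.

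**Step 2: Properties of the trajectory.** We have $2\le(1+q)^n\le3$. Thus $\psi(2n)\le8A\le R$, and so $T\ge2n$. For $k\ge T$, this gives $(1+q)^{t_k}\ge2$ and $s_k\ge A$. Considering $k\le T$ and $k>T$ separately, we obtain for all $k$
$$S_k\le3A(1+q)^{t_k},\qquad s_k\ge S_k/6.\tag{23}$$
Since $S_k$ is nondecreasing, induction in (9) gives $0\le y_i\le\omega S_k/\mu$ for all $i\le k$. Also $|s_k-r|\le R$, so (8) applies along the whole trajectory.

**Step 3: Reduction to a single slot.** At slot $0$, all honest messages equal $f'(x^0)=(-\lambda_1r,0,0)=\hat z^0$. Hence $x^1=\hat x^1$.

For $k\ge1$, define the *ideal messages* by (2), using the actual random draws but replacing every iterate $x^i$ by $\hat x^i$. Because the trajectory is deterministic, they are independent across workers. Let $\mathcal A_k$ be the event that the ideal messages of slot $k$, together with $B$ copies of $\hat z^k$, have the unique geometric median $\hat z^k$.

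On $\mathcal A_1\cap\dots\cap\mathcal A_{K-1}$, induction shows that $x^k=\hat x^k$ for all $k\le K$. Therefore (13) follows from a union bound, once the conditions of Lemma 2 are verified for the ideal messages.

Fix $k\ge1$ and an honest worker, with batch $I$. Let $\tau_j\in\{0,\dots,k-1\}$ be the last slot at which its reference point $j$ was refreshed, with $\tau_j=0$ if there was none. Put
$$S:=S_k,\qquad d_j:=s_k-s_{\tau_j},\qquad N^2:=\frac{\Pi\zeta^2S^2}{160\,b}.$$
Note that $|d_j|\le S$. Write the ideal message minus $\hat z^k$ as $(l,\xi)$. By (8) and $\sum_jv_j=0$, the vector $\xi/\sqrt\Pi$ is the orthogonal projection onto $\mathcal V$ of
$$X:=\frac1b\sum_{i\in I}d_ie_i-\frac1J\sum_{j=1}^Jd_je_j.$$

**Step 4: Condition 1.** Call an index $j$ *close* if $\tau_j\ge1$ and $|t_k-t_{\tau_j}|<\zeta/q$. We claim that every other index satisfies $|d_j|\ge\zeta S/6$.

If $\tau_j=0$, then $d_j=s_k$, and the claim follows from (23). Otherwise, Bernoulli's inequality and (23) give
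$$|d_j|\ge A(1+q)^{t_k}\Big(1-(1+q)^{-|t_k-t_{\tau_j}|}\Big)\ge\frac S3\cdot\frac\zeta{1+\zeta}\ge\frac{\zeta S}6.$$

Under either refresh rule, $\Pr(\tau_j=i)=q(1-q)^{k-1-i}$ for $1\le i\le k-1$. Each clock value occurs at most twice among any $2n$ consecutive slots. So, for every integer $t$,
$$\Pr(\tau_j\ge1,\ t_{\tau_j}=t)\le2q\sum_{a\ge0}(1-q)^{2na}\le\frac{2q}{1-e^{-2}}\le3q.$$
There are at most $2\zeta/q+1$ relevant values of $t$. Since $q\le\zeta$,
$$\Pr(j\text{ is close})\le9\zeta.\tag{24}$$

The batch $I$ is independent of $(\tau_j)$. By Markov's inequality, with probability at least $1-18\zeta\ge1-\beta/8$, at most half of its indices are close. On this event,
$$\|X\|^2\ge\frac{(1-q)^2}{b^2}\cdot\frac b2\cdot\frac{\zeta^2S^2}{36}\ge\frac{\zeta^2S^2}{80\,b}.$$
Projection onto $\mathcal V$ decreases the squared norm by
$$\frac{\langle X,\mathbf 1\rangle^2}J\le\frac{4S^2}{J}=\frac{4qS^2}b\le\frac{\zeta^2S^2}{160\,b}.$$
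Thus $\|\xi\|\ge N$ on the same event.

**Step 5: Condition 2.** Condition on $(\tau_j)$, and let $\nu\in\mathcal V$ be a unit vector. Then $\langle X,\nu\rangle$ is the centered sample mean of $b$ of the numbers $d_j\nu_j$. Therefore
$$E\langle\xi,\nu\rangle^2\le\frac\Pi{bJ}\sum_jd_j^2\nu_j^2\le\frac{\Pi S^2}{bJ}=\frac{160N^2}{\zeta^2J}\le\frac{\beta^3N^2}{64}.$$

**Step 6: Condition 3.** The $u$-coordinate of the ideal message is
$$-\lambda_1r+\lambda_1\Big(s_k-\frac1b\sum_{i\in I}s_{\tau_i}+\operatorname{avg}_js_{\tau_j}\Big).$$
It lies within $2\lambda_1S\le4\omega S$ of $-\lambda_1r$.

If the clock moves up, the $u$-coordinate of $\hat z^k$ is $-\lambda_1r-qs_k/\gamma$. If the clock moves down, that coordinate is $\lambda_1r+qs_{k+1}/\gamma$. In the latter case $k\ge T$, so $\lambda_1r=qA/\gamma\le\omega S$. Either way, the $u$-coordinate of $l$ is at most $7\omega S$ in absolute value.

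The $y$-coordinate of $\hat z^k$ is $\mu y_k-\omega S$. Hence that of $l$ equals
$$\omega S+\mu\Big(\operatorname{avg}_jy_{\tau_j}-\frac1b\sum_{i\in I}y_{\tau_i}\Big),$$
which is at most $2\omega S$ in absolute value. By (6) and the choice of $M$,
$$\|l\|^2\le53\,\omega^2S^2\le\frac{\beta^2\zeta^2M}{2560}\,\omega^2S^2=\frac{\beta^2C_\alpha N^2}{16}.$$
Lemma 2 now gives $\Pr(\mathcal A_k)\ge1-\pi_W$, which proves (13).

**Step 7: Statement (a).** Since $\psi(T)\ge A$, we have $R<\psi(T+1)\le(1+2q)\psi(T)$. Hence $S_T\ge R/2$. For $k\ge T+1/(\gamma\mu)$, recursion (9) gives
$$y_k\ge(1-e^{-1})\frac{\omega S_T}\mu\ge\frac{\omega R}{4\mu}.$$
As $\omega^2R^2=C_\alpha\sigma^2/(2Mb)$ and $C\ge32M$, this proves (14).

**Step 8: Statement (b).** Now $t_k=k$, and the $u$-coordinate of $\hat x^k$ is $\psi(k)-r$.

SAGA refreshes exactly $b$ points per slot. Whatever the past draws, at most $b\zeta/q=\zeta J$ indices are therefore close. This deterministic bound replaces (24), so Steps 4–6 hold conditionally on all earlier draws. The ideal messages are also conditionally independent. Thus $\mathcal A_k$ has conditional probability at least $1-\pi_W$, which gives the bound $(1-\pi_W)^K$.

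If $\pi_W\le q$, it follows that
$$E\|x^k-x^*\|^2\ge(1-q)^k\big(\psi(k)-r\big)^2\to\infty,$$
because $(1-q)(1+q)^2>1$. ∎

## Appendix E: Proof of Theorem 3

Use (7) with $\sigma=\infty$ and $\lambda=\ell=L/4$. Assumptions 1–3 hold, and (8) holds with $\Pi=L^2/16$. Define $u_0:=1$, $u_1:=1-\gamma\lambda_1$, and, for $k\ge1$,
$$\mathcal E_k:=\sum_{t=1}^k(u_t-u_{t-1})^2,\qquad u_{k+1}:=u_k-\gamma\lambda_1u_k-\operatorname{sgn}(u_k)\sqrt{4q\mathcal E_k},$$
where $\operatorname{sgn}(0):=1$. The two subtracted terms never have opposite signs. Hence
$$(u_{k+1}-u_k)^2\ge4q\mathcal E_k,\qquad \mathcal E_k\ge(1+4q)^{k-1}\mathcal E_1>0.\tag{25}$$
Let $\hat x^k:=(u_k,0,0)$ and $x^0=\hat x^0$. The attackers send $\hat z^k:=(\hat x^k-\hat x^{k+1})/\gamma$.

Condition on the common coin making no refresh in slots $1,\dots,k$. This event is independent of the batches. Define the ideal messages as in Appendix D. At slot $k\ge1$, such a message is $(\lambda_1u_k,0,\xi)$, where
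$$\xi=\sqrt\Pi\sum_{t=1}^k(u_t-u_{t-1})\,\bar v_t,\qquad \bar v_t:=\frac1b\sum_{i\in I_w^t}v_i.$$
The vectors $\bar v_t$ are independent and centered. Their squared norm is the constant $a:=1/b-1/J\ge1/(2b)$. By permutation symmetry, their covariance is $a/(J-1)$ times the identity on $\mathcal V$.

Put $N^2:=\Pi a\mathcal E_k/2$. The inner products $\langle\bar v_t,\bar v_{t'}\rangle$ for distinct pairs $t<t'$ are centered and uncorrelated, with second moment $a^2/(J-1)$. Therefore
$$E\|\xi\|^2=2N^2,\qquad \operatorname{Var}\|\xi\|^2\le\frac{8N^4}{J-1},\qquad E\langle\xi,\nu\rangle^2=\frac{2N^2}{J-1}$$
for every unit $\nu\in\mathcal V$. By Chebyshev's inequality, conditions 1 and 2 of Lemma 2 hold once $J-1\ge128/\alpha_0^3$.

Moreover, $\|l\|^2=4q\mathcal E_k/\gamma^2$ and $N^2\ge L^2\mathcal E_k/(64b)$. So condition 3 holds once $C_\alpha\gamma^2L^2\ge4096\,bq/\alpha_0^2$.

The same argument applies at each of the slots $1,\dots,k$. Hence the iterates follow $\hat x^0,\dots,\hat x^{k+1}$ with probability at least $(1-q)^k(1-k\pi_W)$. By (25),
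$$u_k^2+u_{k+1}^2\ge2q(1+4q)^{k-1}\mathcal E_1.$$
Since $(1+4q)(1-q)\ge1+q$ for $q\le1/2$, the theorem holds with $c_0=2q\mathcal E_1/(1+4q)$. ∎

## Appendix F: Proof of Corollary 1

For the upper bound, take equality in (12). Then $\Lambda\le C_\alpha\Gamma/b\le1/32$, and Theorem 1 gives
$$K=O\Big(\Big(\frac1{\gamma\mu}+\frac Jb\Big)\log\frac b\varepsilon\Big).$$
Initialization costs $J$, and a slot costs at most $3b$ in expectation. This proves the upper bound.

For the lower bounds, first take $f_{w,j}(x)=\mu x^2/2$ on the real line, with $x^0=1$. While all iterates lie in $[0,2]$, the honest messages of all three estimators are at most $4\mu$ in absolute value. The median lies in their range. Hence $x^k>1/2$ for $k<1/(8\gamma\mu)$, and every valid $K$ satisfies
$$K\ge\frac1{8\gamma\mu}\ge\frac\kappa4.\tag{26}$$
Together with initialization, this gives the cost $\Omega(J+b\kappa)$.

Now apply Theorems 2 and 3 with $\alpha_0=\alpha$. For each $k$, we may choose $W$ so large that $k\pi_W\le1/2$. Under the hypotheses of Theorem 2(b) or Theorem 3, the worst-case value of $EF_k/F_0$ is therefore unbounded in $k$, and no $K$ is valid.

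Consider SAGA or loopless SVRG. If $b>J/C$ or $\kappa<Cb$, then $J\kappa/b\le C\max\{\kappa,J\}$, and nothing remains to be shown. Otherwise, a valid step size must have $\Lambda<C$. This forces $\min\{\Gamma,\Gamma^2\}<Cb$, and hence $\Gamma<Cb$. By (26), $bK\ge J\kappa/(8Cb)$.

For (16), a slot costs at least $qJ+(1-q)b$ in expectation. If $J<C$, $q>1/2$ or $b>J/2$, this is $\Omega(\sqrt J)$, and (26) suffices. Otherwise, Theorem 3 forces $\gamma L<\sqrt{Cbq}$. A slot then costs at least $qJ+b/2\ge\sqrt{2qJb}$, so (26) gives the cost $\Omega(\sqrt J\kappa)$. ∎

## Appendix G: Proof of Theorem 4

Let $J_1:=\lfloor\alpha_0J/4\rfloor\ge\alpha_0J/8$. Take $f_j(x)=a_jx^2/2$, with $a_j=L$ for $j\le J_1$ and $a_j=-d$ otherwise, where
$$d:=\frac{J_1L-J\mu}{J-J_1}\in\Big[\frac{\alpha_0L}{16},\ L\Big].$$
Then $f(x)=\mu x^2/2$, and Assumption 1 holds.

Put $x^0=-1$, $s_k:=x^k+1$ and $\eta:=\gamma d/2$. At slot $0$, all messages equal $-\mu$. By (4), $s_1=\gamma\mu$.

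Suppose that $k\ge1$ and that $s_{t+1}\ge(1+\eta)s_t$ for all $t<k$. Fix a worker, and define $\tau_j$ as in Appendix D. At most one index has any given positive value of $\tau_j$, and $s_0=0$. Hence
$$\operatorname{avg}_js_{\tau_j}\le\frac{s_k}J\sum_{t\ge1}(1+\eta)^{-t}=\frac{s_k}{\eta J}.$$

Condition on the past. By Markov's inequality, with probability at least $1-\alpha_0/2$ the sampled index $i$ satisfies both $i>J_1$ and $s_{\tau_i}\le4s_k/(\alpha_0\eta J)$. The worker's message is
$$m=a_i(s_k-s_{\tau_i})+\operatorname{avg}_ja_js_{\tau_j}-\mu.$$
On the above event, (17) therefore gives
$$|m+ds_k+\mu|\le\frac{5Ls_k}{\alpha_0\eta J}\le\frac{ds_k}{2\sqrt\rho}.\tag{27}$$

By Hoeffding's inequality, at least $(1-\alpha_0)W\ge W-B$ workers satisfy (27), except with conditional probability at most $e^{-\alpha_0^2W/2}\le1/J$. Apply (4) to $W-B$ of them, with $c=-ds_k-\mu$. This gives $z^k\le-ds_k/2$, and hence $s_{k+1}\ge(1+\eta)s_k$.

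By induction, $s_k\ge\gamma\mu(1+\eta)^{k-1}$ with probability at least $(1-1/J)^k$. Condition (17) gives $\eta\ge160/J$, so $(1-1/J)(1+\eta)^2>1$. Thus $E|x^k-x^*|^2\to\infty$. ∎
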